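# Step Lengths of Minimum Norm Solutions over Nested Affine Spaces and the Convergence of Orthogonal Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize the distance to a closed subspace of a real Hilbert space over each member of a decreasing sequence of closed affine spaces with non-empty intersection. The angles between the subspace and the affine spaces are assumed to be at least $\theta$, where $0<\theta<\pi/2$. We ask how far the optimal solution of minimum norm can move from each stage to the next. A non-negative sequence $(d_j)$ is the sequence of step lengths of such a problem if and only if $\sum|a_j|d_j<\infty$ whenever all orthogonal series with coefficients $a_j$ converge almost everywhere. In particular, the answer does not depend on $\theta$. A non-increasing sequence occurs if and only if $\sum d_j^2/\log^2(j+1)<\infty$, and it occurs after rearrangement if and only if $\sum_{j\le n}d_j^2=o(\log^2n)$. If the intersection meets the unit ball, the greatest possible distance travelled in $n$ stages is asymptotic to $\pi^{-1}\cot\theta\,\sqrt n\log n$. No deterministic choice of optimal solutions made without knowledge of later constraints is asymptotically better, whereas such knowledge removes the logarithm. We apply the results to finite dimensional truncations of positive semi-definite quadratic programs.

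## 1 Introduction and Problem Formulation

Let $H$ be a real Hilbert space, $K$ a closed subspace and $P$ the orthogonal projection onto $K^\perp$. We write elements of $H$ as $\eta\oplus\xi$, with $\eta\in K$ and $\xi\in K^\perp$. For a closed subspace $M$, the cosine of the angle between $K$ and $M$ is

$$c(K,M)=\sup\{|\langle x,y\rangle| : x\in K\ominus(K\cap M),\ y\in M\ominus(K\cap M),\ \|x\|\le1,\ \|y\|\le1\}.$$

Let $H=F_0\supseteq F_1\supseteq F_2\supseteq\cdots$ be closed affine spaces whose intersection $F$ is non-empty. Thus $F_j=N_j+z$, where $z$ is any point of $F$ and the $N_j$ are decreasing closed subspaces. Fix $\theta\in(0,\pi/2)$ and put $\tau=\cot\theta$.

• Assume that $c(K,N_j)\le\cos\theta$ for all $j$.

We call these data a *$\theta$-system*, and a *unit* $\theta$-system if $F$ meets the closed unit ball. Let $F_j^*$ be the set of minimizers of $\|Px\|$ over $F_j$, and let $w_j$ be its element of minimum norm, so that $w_0=0$. Define $F^*$ and $w$ from $F$ in the same way.

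Under this angle condition, Schochetman, Smith and Tsui [19] proved that $P(F)=\cap_jP(F_j)$, and hence that the minimum norm elements $\xi_j=Pw_j$ of the $P(F_j)$ converge to that of $P(F)$. They left aside the selection of the optimal solutions themselves. The $w_j$ are abstract splines of minimum norm [6]. Their convergence under angle conditions goes back to de Boor [5] and Izumino [13], and is recovered in Lemma 2.2.

Our concern is the amount of revision needed along the way. The $\xi_j$ have orthogonal increments, so their step lengths are square summable. The $w_j$ need not have orthogonal increments. We call

$$d_j=\|w_j-w_{j-1}\|,\qquad j=1,2,\ldots,$$

the *revision sequence* of the system, and we ask: **which sequences are revision sequences?**

The best earlier estimates known to us come from the theory of quasi-orthogonality. The maps $z\mapsto w_j$ form a chain of commuting projections of norm at most $\csc\theta$. For such chains, the work of Feischl [7] and Gantumur [10] gives

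$$\sum_{j=l+1}^{l+n}d_j^2\le\mathrm{const}\cdot n^\sigma\|w-w_l\|^2,\qquad\sigma<1,$$

with $\sigma=\log_2(1+\cos\theta)$ in [10]. See [8] for a nonlinear extension. For general uniformly bounded chains, growth like a power of $n$ does occur [10]. We shall see that for $\theta$-systems the exact order is $\log^2n$, and that the revision sequences can be described completely.

The description involves orthogonal series. Let $\mathcal T$ be the set of real sequences $a$ such that $\sum a_j\phi_j$ converges almost everywhere for every orthonormal sequence $(\phi_j)$ in $L^2(0,1)$. Put

$$\|a\|_{\mathcal T}=\sup_{(\phi_j)}\Big\|\sup_m\Big|\sum_{j\le m}a_j\phi_j\Big|\Big\|_{L^2},$$

so that $\|a\|_2\le\|a\|_{\mathcal T}$. We use two classical facts (see also [3, 14]).

**Theorem 1.1** *(i) (Tandori [21]) $a\in\mathcal T$ if and only if $\|a\|_{\mathcal T}<\infty$.*

*(ii) (Rademacher, Menshov) If $\sum a_j^2\log^2(j+1)<\infty$, then $a\in\mathcal T$.*

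A description of $\mathcal T$ which does not refer to orthonormal systems was found by Paszkiewicz [17]; see also [3]. Let $\mathcal T^\times$ denote the set of sequences $y$ such that $\sum|a_jy_j|<\infty$ for all $a\in\mathcal T$.

In section 2, we prove that the revision sequences are exactly the non-negative elements of $\mathcal T^\times$ (Theorem 2.6). Our second main result (Theorem 2.7) shows that steps of these lengths can be forced on every deterministic rule which chooses from $F_j^*$ without knowing the later constraints. With that knowledge, square summable steps are always possible. We then derive sharp asymptotics (Corollary 2.9) and explicit tests (Theorem 2.10). The tests show that the order of the steps matters, as well as their sizes.

Two of our ingredients are borrowed. One is Arveson's distance formula [2], in the form obtained by iterating Parrott's theorem [16, 18]. The other is the link between triangular matrices and maximal partial sums, due to Kwapień and Pełczyński [15] and Bennett [4].

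In section 3, we apply the results to linear quadratic programs of the kind considered in [19].

## 2 Main Results

We begin by representing all the $N_j$ with a single operator.

**Lemma 2.1** *For each $\theta$-system, there are increasing sequences of orthogonal projections $A_j$ on $K^\perp$ and $B_j$ on $K$, with $A_0=0$ and $B_0=0$, and an operator $X:K^\perp\to K$ with $\|X\|\le\tau$, such that*

$$N_j=\{\eta\oplus\xi : A_j\xi=0,\ B_j\eta=B_jX\xi\},\qquad\forall j.\tag{1}$$

*Conversely, for any such $A_j$, $B_j$ and $X$, formula (1) defines decreasing closed subspaces with $c(K,N_j)\le\cos\theta$.*

**Proof** Let $N_j'=N_j\ominus(K\cap N_j)$. If $\eta\oplus\xi\in N_j'$, then $\eta$ is its orthogonal projection onto $K\ominus(K\cap N_j)$. Hence

$$c(K,N_j)\le\cos\theta\iff\|\eta\|\le\tau\|\xi\|\ \text{ for all }\eta\oplus\xi\in N_j'.\tag{2}$$

If (1) holds, then the $N_j$ decrease, $K\cap N_j=\ker B_j$, and $N_j'=\{B_jX\xi\oplus\xi:A_j\xi=0\}$. This proves the converse.

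Now consider a $\theta$-system. By (2), $P(N_j)=P(N_j')$ is closed. Let $A_j$ and $B_j$ be the orthogonal projections with kernels $P(N_j)$ and $K\cap N_j$. Then $N_j'$ is the graph of an operator $L_j:P(N_j)\to B_jK$ of norm at most $\tau$, and

$$N_j=\{\eta\oplus\xi:\xi\in P(N_j),\ B_j\eta=L_j\xi\}.$$

Since $N_j\subseteq N_{j-1}$, we have $B_{j-1}L_j=L_{j-1}$ on $P(N_j)$.

Starting from $X_0=0$, we construct $X_j:K^\perp\to B_jK$ with

$$\|X_j\|\le\tau,\qquad B_{j-1}X_j=X_{j-1},\qquad X_j|P(N_j)=L_j.$$

Decompose the domain as $P(N_j)\oplus A_jK^\perp$ and the target as $B_{j-1}K\oplus(B_j-B_{j-1})K$. The last two requirements prescribe the first row and first column of a $2\times2$ operator matrix. These agree in their common entry, and each has norm at most $\tau$. Parrott's theorem [16] states that the remaining entry can then be chosen so that the matrix has norm at most $\tau$. (For real spaces, complexify and take real parts.)

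For each $\xi$, the sequence $X_j\xi$ is bounded and has orthogonal increments. Its limit $X\xi$ satisfies $\|X\xi\|\le\tau\|\xi\|$ and $B_jX\xi=X_j\xi$, which gives (1). QED

Write $\Delta A_j=A_j-A_{j-1}$ and $\Delta B_j=B_j-B_{j-1}$.

**Lemma 2.2** *Let $z=\eta\oplus\xi\in F$. Then $F_j^*=w_j+\ker B_j$, where*

$$w_j=B_j\big(\eta-X(I-A_j)\xi\big)\oplus A_j\xi.\tag{3}$$

*Moreover, $w_j\to w$, and*

$$d_j^2=p_j^2+\big\|\Delta B_j\big(\eta-X(I-A_j)\xi\big)\big\|^2,\tag{4}$$

*where*

$$p_j^2=\|\Delta A_j\xi\|^2+\|B_{j-1}X\Delta A_j\xi\|^2\le\csc^2\theta\,\|\Delta A_j\xi\|^2.$$

**Proof** A point $\eta'\oplus\xi'$ belongs to $F_j$ if and only if $A_j\xi'=A_j\xi$ and $B_j\eta'=B_j(\eta-X(\xi-\xi'))$. It is optimal exactly when $\xi'=A_j\xi$. This gives $F_j^*$ and (3).

The space $\cap_jN_j$ is described by (1), with $A_j$ and $B_j$ replaced by their strong limits. So $w$ exists and is given by the corresponding formula (3), and $w_j\to w$. Finally, $w_j-w_{j-1}$ is the sum of the mutually orthogonal vectors $\Delta A_j\xi$, $B_{j-1}X\Delta A_j\xi$ and $\Delta B_j(\eta-X(I-A_j)\xi)$. QED

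Let $W_j$ be the linear map $z\mapsto w_j$ given by (3). It is the projection onto $B_jK\oplus A_jK^\perp$ along $N_j$. Therefore $W_jW_l=W_{\min(j,l)}$, and (3) gives $\|W_j\|\le\csc\theta$.

The only part of (4) which can fail to be square summable is $\Delta B_jX(I-A_j)\xi$. To study it, let $Y$ be the set of sequences $y_j=\langle g_j,u_j\rangle$, where $g_j$ and $u_j$ lie in some real Hilbert space and

(a) $\|\sum c_jg_j\|^2\le\sum c_j^2$ for all finitely supported $c$, or equivalently, $\sum\langle g_j,h\rangle^2\le\|h\|^2$ for all $h$;

(b) $\langle u_i,u_j\rangle=\|u_j\|^2\le1$ whenever $i\le j$.

By (b), the numbers $t_j=\|u_j\|^2$ are non-increasing, and $u_j\mapsto1_{(0,t_j)}$ extends to an isometry on the closed span of the $u_j$. Projecting the $g_j$ onto that span, we see that $Y$ consists of the sequences

$$y_j=\int_0^{t_j}g_j,\qquad1\ge t_1\ge t_2\ge\cdots\ge0,\tag{5}$$

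where $g_j\in L^2(0,1)$ satisfy (a). The $g_j$ may be multiplied by scalars of modulus at most one. Thus $Y$ is *solid*: if $y\in Y$ and $|y_j'|\le|y_j|$ for all $j$, then $y'\in Y$.

**Lemma 2.3** *(i) For every real sequence $a$, $\|a\|_{\mathcal T}=\sup_{y\in Y}\sum|a_jy_j|$.*

*(ii) $\mathcal T^\times=\cup_{\lambda>0}\lambda Y$.*

**Proof** (i) By monotone convergence, we may assume that $a_j=0$ for $j>n$. By solidity, we may drop the absolute values on the right. Let $y$ be as in (5). Since $\{j:t_j>t\}$ is an initial segment,

$$\sum a_jy_j=\int_0^1\sum_{j:\,t_j>t}a_jg_j(t)\,dt\le\Big\|\max_{m\le n}\Big|\sum_{j\le m}a_jg_j\Big|\Big\|_{L^2}.$$

The right side is a convex function of $(g_1,\ldots,g_n)$. The map $c\mapsto\sum c_jg_j$ is a contraction from $\mathbb R^n$ into an $n$-dimensional subspace of $L^2(0,1)$. By the singular value decomposition, it is a convex combination of isometries. So the right side is at most $\|a\|_{\mathcal T}$.

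Conversely, let $(\phi_j)$ be orthonormal and $a\ne0$. Let $m(t)$ be the first $m\le n$ which maximizes $|\sum_{j\le m}a_j\phi_j(t)|$, and put $f(t)=\sum_{j\le m(t)}a_j\phi_j(t)$. The functions $u_j=f1_{\{m\ge j\}}/\|f\|$ satisfy (b), and $\sum a_j\langle\phi_j,u_j\rangle=\|f\|$.

(ii) By (i) and Theorem 1.1, $\lambda Y\subseteq\mathcal T^\times$. For the reverse inclusion, first note that $Y$ is convex. Indeed, $\alpha y+(1-\alpha)y'$ is represented in a direct sum by the vectors $\sqrt\alpha\,g_j\oplus\sqrt{1-\alpha}\,g_j'$ and $\sqrt\alpha\,u_j\oplus\sqrt{1-\alpha}\,u_j'$. Also, $Y$ is closed in the product topology of $\mathbb R^{\mathbb N}$. For, given a sequence of representations (5), we can pass to a subsequence along which every $t_j$ converges and every $g_j$ converges weakly, and (a) is preserved in the limit.

Suppose $y$ belongs to no $\lambda Y$. Separate $y$ from $2^kY$ by a continuous linear functional on $\mathbb R^{\mathbb N}$. Using (i), we obtain a finitely supported $a^k\ge0$ with $\|a^k\|_{\mathcal T}=2^{-k}$ and $\sum_ja_j^k|y_j|>1$. By (i) again, $a=\sum_{k\ge1}a^k$ has $\|a\|_{\mathcal T}\le1$, so that $a\in\mathcal T$. But $\sum a_j|y_j|=\infty$. QED

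**Lemma 2.4** *For every $\theta$-system, $z\in F$ and $a\in\mathcal T$,*

$$\sum|a_j|d_j\le\big(\tau\|a\|_{\mathcal T}+\csc\theta\,\|a\|_2\big)\|z\|.$$

**Proof** We may assume $\|z\|=1$. Put $e_j^2=p_j^2+\|\Delta B_j\eta\|^2$. By (4),

$$d_j\le e_j+\|\Delta B_jX(I-A_j)\xi\|,\qquad\sum e_j^2\le\csc^2\theta\,\|z\|^2.\tag{6}$$

Choose $v_j$ in the unit ball of $\Delta B_jK$ such that $\langle v_j,X(I-A_j)\xi\rangle=\|\Delta B_jX(I-A_j)\xi\|$. The $v_j$ are orthogonal, so $g_j=X^*v_j/\tau$ satisfy (a). The vectors $u_j=(I-A_j)\xi$ satisfy (b). Thus the sequence $\|\Delta B_jX(I-A_j)\xi\|$ lies in $\tau Y$, and Lemma 2.3 applies. QED

All our lower bounds come from the following systems.

**Example 2.5** Take $K=\ell^2$ and $K^\perp=L^2(0,1)$. Let $1=s_0\ge s_1\ge\cdots\ge0$, and let $g_j\in L^2(0,1)$ satisfy (a). Let $B_j$ project onto the first $j$ coordinates, and let $A_j$ project onto the span of the $1_{(s_i,s_{i-1})}$, $i\le j$. Put $Xf=\tau(\langle g_j,f\rangle)_j$. Finally, let $z=\eta\oplus\xi$, where $\eta\in\ell^2$ and $\xi$ is a constant function with value $\rho>0$.

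By Lemma 2.1, this is a $\theta$-system. The space $F_j$ does not depend on the $g_i$ with $i>j$. We have $\|\Delta A_j\xi\|^2=\rho^2(s_{j-1}-s_j)$ and $(I-A_j)\xi=\rho1_{(0,s_j)}$. By Lemma 2.2, the $j$th coordinate in $K$ of *every* element of $F_j^*$ is

$$\eta_j-\rho\tau\int_0^{s_j}g_j.\tag{7}$$

We can now answer our question.

**Theorem 2.6** *Let $0<\theta<\pi/2$. A non-negative sequence $d$ is the revision sequence of some $\theta$-system if and only if $\sum|a_j|d_j<\infty$ for every $a\in\mathcal T$.*

**Proof** $\Longrightarrow$: This follows from Lemma 2.4.

$\Longleftarrow$: By Lemma 2.3, $d_j=\lambda\int_0^{t_j}g_j$, with $\lambda>0$ and $t_j,g_j$ as in (5). The choice $s_j=t_j$ in Example 2.5 could make $p_j$ exceed $d_j$, so we let $s_j$ lag behind $t_j$ when necessary. Put $\rho=\lambda/\tau$ and $\beta=\rho^2\csc^2\theta$, and define

$$s_0=1,\qquad s_j=\max\{t_j,\ s_{j-1}-d_j^2/\beta\},\qquad\delta_j=\beta(s_{j-1}-s_j).$$

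By induction, $t_j\le s_j\le s_{j-1}$. Hence $0\le\delta_j\le d_j^2$ and $\sum\delta_j\le\beta$.

Call $j$ *late* if $s_j>t_j$, in which case $\delta_j=d_j^2$. Replace $g_j$ by $0$ for each late $j$, and use these data in Example 2.5. Then $y_j=\rho\tau\int_0^{s_j}g_j$ equals $0$ if $j$ is late, and equals $d_j$ otherwise. The numbers $p_j$ do not depend on $\eta$, and $p_j^2\le\delta_j\le d_j^2$. We may therefore set

$$\eta_j=y_j-\sqrt{d_j^2-p_j^2}.$$

If $j$ is late, then $\eta_j^2\le d_j^2=\delta_j$. Otherwise $0\le\eta_j\le p_j$, and again $\eta_j^2\le\delta_j$. Thus $\eta\in\ell^2$. By (4),

$$\|w_j-w_{j-1}\|^2=p_j^2+(\eta_j-y_j)^2=d_j^2,\qquad\forall j.$$

QED

From now on, we may speak of revision sequences without specifying $\theta$.

One might hope to shorten the steps by abandoning the minimum norm choice. A *non-anticipative rule* is a deterministic choice of $x_j\in F_j^*$, for $j\ge1$, which depends only on $H,K,F_1,\ldots,F_j$. We put $x_0=0$. The minimum norm rule $x_j=w_j$ is an example. Our second main result compares these rules with unrestricted selections.

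**Theorem 2.7** *(i) Given a non-anticipative rule and a revision sequence $d$, there is a $\theta$-system on which $\|x_j-x_{j-1}\|\ge d_j$ for all $j$.*

*(ii) Let $a\in\ell^2$ be non-negative. For every non-anticipative rule, the supremum of $\sum a_j\|x_j-x_{j-1}\|$ over unit $\theta$-systems is at least $\tau\|a\|_{\mathcal T}$. For the minimum norm rule, it is at most $\tau\|a\|_{\mathcal T}+\csc\theta\,\|a\|_2$.*

*(iii) For every $\theta$-system and $z\in F$, there is a selection $x_j\in F_j^*$, with $x_0=0$, which converges to an element of $F^*$ and satisfies*

$$\sum\|x_j-x_{j-1}\|^2\le(1+2\tau)^2\|z\|^2.$$

**Proof** Let $y\ge0$ be as in (5). In Example 2.5, take $s_j=t_j$ and $\eta=0$, and replace $g_j$ by $\varepsilon_jg_j$, where the signs $\varepsilon_j$ are chosen recursively. Once $\varepsilon_1,\ldots,\varepsilon_{j-1}$ are fixed, the rule determines $x_{j-1}$. Let $\varepsilon_j=1$ if the $j$th coordinate in $K$ of $x_{j-1}$ is non-negative, and $\varepsilon_j=-1$ otherwise. By (7), the same coordinate of $x_j$ is $-\varepsilon_j\rho\tau y_j$. Hence

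$$\|x_j-x_{j-1}\|\ge\rho\tau y_j,\qquad\forall j.$$

Every revision sequence has the form $\rho\tau y$, so (i) follows. Taking $\rho=1$ and using Lemma 2.3(i) gives the lower bound in (ii). The upper bound is Lemma 2.4.

For (iii), let

$$x_j=w_j+(I-B_j)XA_j\xi=\big(B_j(\eta-X\xi)+XA_j\xi\big)\oplus A_j\xi.$$

By Lemma 2.2 and its proof, $x_j\in F_j^*$, and the $x_j$ converge to an element of $F^*$. Also,

$$x_j-x_{j-1}=(\Delta B_j\eta\oplus\Delta A_j\xi)-\Delta B_jX\xi+X\Delta A_j\xi.$$

The three sequences on the right have norms at most $\|z\|$, $\tau\|z\|$ and $\tau\|z\|$ in $\ell^2(H)$. QED

To make these results explicit, we need two estimates for $Y$. Let $\kappa_n$ be the norm of the map which sends an $n\times n$ matrix to its upper triangular part, with respect to the operator norm. By [1], $\kappa_n/\log n\to1/\pi$. The use of the Hilbert kernel in part (ii) below goes back to Menshov (see [14]).

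**Lemma 2.8** *(i) If $y\in Y$ and $J$ is a set of $n$ indices, then $\sum_{j\in J}y_j^2\le\kappa_n^2$.*

*(ii) If $q_j\ge0$, $\sum q_j\le1$ and $\varepsilon>0$, then $Y$ contains the sequence*

$$\frac{\sqrt{q_j}\,\log(1+\varepsilon/q_j)}{\pi\sqrt{1+\varepsilon}},$$

*where a term with $q_j=0$ is read as $0$.*

**Proof** (i) Conditions (a) and (b) pass to subfamilies, so assume $J=\{1,\ldots,n\}$. By (b), the vectors $u_1-u_2,\ldots,u_{n-1}-u_n,u_n$ are orthogonal. Write them as $c_kv_k$, where each $v_k$ is zero or a unit vector and $\sum c_k^2\le1$. Then $y_j=\sum_{k=j}^n\langle g_j,v_k\rangle c_k$, and the matrix $(\langle g_j,v_k\rangle)$ is a contraction by (a).

(ii) Let $r_0=0$ and $r_j=q_1+\cdots+q_j$. In $L^2(\mathbb R)$, put $u_j=(1+\varepsilon)^{-1/2}1_{(r_j,1+\varepsilon)}$. Let $g_j$ be the Hilbert transform of $q_j^{-1/2}1_{(r_{j-1},r_j)}$, or $0$ if $q_j=0$. The Hilbert transform is an isometry, so (a) and (b) hold. For $q_j>0$,

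$$\pi\sqrt{(1+\varepsilon)q_j}\;\langle g_j,u_j\rangle=\int_{r_{j-1}}^{r_j}\int_{r_j}^{1+\varepsilon}\frac{dt\,ds}{t-s}\ge q_j\log(1+\varepsilon/q_j).$$

Now use solidity. QED

**Corollary 2.9** *(i) For every $\theta$-system, $l\ge0$, and set $J$ of $n$ integers greater than $l$,*

$$\sum_{j\in J}d_j^2\le(\tau\kappa_n+\csc\theta)^2\|w-w_l\|^2.$$

*(ii) For fixed $\theta$, as $n\to\infty$,*

$$\sup\sum_{j\le n}d_j\sim\frac{\cot\theta}{\pi}\sqrt n\,\log n,\qquad\sup\sum_{j\le n}d_j^2\sim\frac{\cot^2\theta}{\pi^2}\log^2n,$$

*where the suprema are over unit $\theta$-systems. The same asymptotic lower bounds hold for the steps of every non-anticipative rule.*

**Proof** (i) By Lemmas 2.3 and 2.8, $\|a\|_{\mathcal T}\le\kappa_n\|a\|_2$ if $a$ is supported in $J$. The system $N_j+(w-w_l)$ has minimum norm solutions $W_j(w-w_l)=w_j-w_{\min(j,l)}$. Apply Lemma 2.4 to it, with $a=d1_J$.

(ii) The upper bounds follow in the same way from Lemma 2.4, with $\|z\|\le1$. Let $a$ be the indicator of $\{1,\ldots,n\}$. Lemma 2.8(ii), with $q=a/n$, gives

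$$\|a\|_{\mathcal T}\ge\frac{\sqrt n\,\log(1+\varepsilon n)}{\pi\sqrt{1+\varepsilon}}.$$

Since $\varepsilon$ is arbitrary, Theorem 2.7(ii) gives the first lower bound. The second follows from the first by the Cauchy-Schwarz inequality. QED

Our third main result consists of two tests. They are dual counterparts of Tandori's theorems on monotone coefficients (see [14]) and on unconditional convergence [20], but we prove them directly.

**Theorem 2.10** *Let $d_1\ge d_2\ge\cdots>0$.*

*(i) The sequence $d$ is a revision sequence if and only if $\sum d_j^2/\log^2(j+1)<\infty$. In that case, every rearrangement of $d$ is a revision sequence.*

*(ii) Some rearrangement of $d$ is a revision sequence if and only if $\sum_{j\le n}d_j^2=o(\log^2n)$.*

**Proof** (i) Let $d$ be any revision sequence, monotone or not. By Theorems 1.1(ii) and 2.6, $\sum|c_j|d_j/\log(j+1)<\infty$ for all $c\in\ell^2$. Hence $\sum d_j^2/\log^2(j+1)<\infty$.

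Conversely, scale $d$ so that the numbers $q_j=d_j^2/\log^2(j+1)$ have sum $1$. They decrease, so $q_j\le1/j$ and $d_j\le\sqrt{q_j}\log(1+1/q_j)$. Lemma 2.8(ii), with $\varepsilon=1$, applies to the $q_j$ in any order. Thus every rearrangement of $d$ lies in $\mathcal T^\times$, and Theorem 2.6 applies.

(ii) $\Longrightarrow$: Take a system which realizes a rearrangement of $d$. Setting aside its first $l$ steps, Corollary 2.9(i) gives

$$\limsup_{n\to\infty}\frac{1}{\log^2n}\sum_{j\le n}d_j^2\le\frac{\tau^2}{\pi^2}\|w-w_l\|^2.$$

Let $l\to\infty$.

$\Longleftarrow$: We interleave steps of very different sizes, assigning a separate band of frequencies to each range of sizes. For $k\ge0$, put

$$n_k=2^{2^k},\qquad J_k=\{j:n_k<j\le n_{k+1}\},\qquad\varepsilon_k^2=4^{-k}\sum_{j\le n_{k+1}}d_j^2.$$

By hypothesis, $\varepsilon_k\to0$. For $k\ge1$ and $j\in J_k$, let $\mu_j=d_j^2/(2\cdot4^k\varepsilon_k^2)$. Then $\sum_{j\in J_k}\mu_j\le1/2$, and monotonicity gives $\mu_j\le1/(2n_k)$. For each $k$ separately, choose disjoint open intervals $I_j\subseteq[1/4,3/4]$ of lengths $\mu_j$, $j\in J_k$, and points $t_j\in I_j$. With the orthonormal functions $\psi_n(t)=\sqrt2\cos\pi nt$, define

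$$g_j=\sqrt{\mu_j/5}\sum_{n\in J_{k-1}}\sqrt2\,\sin(\pi nt_j)\,\psi_n,\qquad j\in J_k.$$

We verify (a) by Gallagher's argument [9]. Given $h\in L^2(0,1)$, let

$$f(t)=\sum_{n\in J_{k-1}}\langle h,\psi_n\rangle\sqrt2\,\sin\pi nt.$$

Then $\|f'\|\le\pi n_k\|f\|$, and $\mu_jf(t_j)^2\le\int_{I_j}f^2+2\mu_j\int_{I_j}|ff'|$. Therefore

$$\sum_{j\in J_k}\langle g_j,h\rangle^2=\frac15\sum_{j\in J_k}\mu_jf(t_j)^2\le\frac{1+\pi}{5}\|f\|^2\le\sum_{n\in J_{k-1}}\langle h,\psi_n\rangle^2.$$

Summing over $k$ proves (a).

Next, for $t\in[1/4,3/4]$,

$$\sin^2\pi(n-1)t+\sin^2\pi nt\ge1-|\cos\pi t|>1/4.$$

The set $J_{k-1}$ is the union of $2^{k-1}$ blocks $(2^r,2^{r+1}]$ with $r\ge1$. In each block, the reciprocals of the even integers have sum at least $1/4$. Pairing each even $n$ with $n-1$, we obtain

$$\int_0^{t_j}g_j=\sqrt{\mu_j/5}\sum_{n\in J_{k-1}}\frac{2\sin^2\pi nt_j}{\pi n}\ge\sqrt{\mu_j/5}\;\frac{2^k}{16\pi}\ge\frac{d_j}{160\,\varepsilon_k}.\tag{8}$$

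Since $\varepsilon_k\to0$, we can choose $1=k_1<k_2<\cdots$ so that the numbers $\lambda_m=\sup_{k\ge k_m}\varepsilon_k$ are summable. Let the $m$th *group* be the union of the $J_k$ with $k_m\le k<k_{m+1}$. List the indices $1,\ldots,4$ first, and then the groups in succession, arranging each group so that $t_j$ is non-increasing.

Consider the sequence which agrees with the rearranged $d$ on the $m$th group and vanishes elsewhere. By (5), (8) and solidity, it lies in $160\lambda_mY$. (Use $g=0$ outside the group, with $t=1$ before it and $t=0$ after it.) Since $\sum\lambda_m<\infty$, Lemma 2.3(i) shows that the rearranged sequence belongs to $\mathcal T^\times$. Now apply Theorem 2.6. QED

**Remark 2.11** The sequence $j^{-1/2}$ is a revision sequence. By Theorem 2.7(i), no non-anticipative rule can therefore guarantee square summable steps, however close $\theta$ is to $\pi/2$. A decreasing sequence with $d_j^2=\log j/(j\log\log j)$ for large $j$ is not a revision sequence, but becomes one after rearrangement. If $d_j^2=(\log j)/j$ for large $j$, no rearrangement helps. Finally, by Corollary 2.9(i), the $n$th largest term of a revision sequence is $O(n^{-1/2}\log n)$. So every revision sequence lies in $\ell^p$ for all $p>2$, however small $\theta$ is.

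## 3 An Application

Let $H$ and $G$ be separable real Hilbert spaces, $C:H\to G$ a bounded operator and $b\in C(H)$. Let $Q\ne0$ be a bounded, self-adjoint, positive semi-definite operator on $H$ with kernel $K$. Consider the program $(\mathcal L)$:

$$\min\ \langle x,Qx\rangle\quad\text{subject to}\quad Cx=b.$$

Let $H_j\subseteq H$ and $G_j\subseteq G$ be increasing finite dimensional subspaces with dense unions, and let $D_j$ and $E_j$ be the orthogonal projections onto them. The $j$th truncation is

$$\min\ \langle x,Qx\rangle\quad\text{subject to}\quad E_jCx=E_jb,\quad x\in H_j.$$

Put $K_j=K\cap H_j$ and $M_j=H_j\cap\ker E_jC$.

• Assume that $\langle\xi,Q\xi\rangle\ge\gamma\|\xi\|^2$ on $K^\perp$, for some $\gamma>0$.

• Assume that $Q(H_j)\subseteq H_j$ and $E_jC=E_jCD_j$. Thus the constraints of the first $j$ stages involve only the variables of those stages.

• Assume that $c(K_j,M_j)\le\cos\theta$ for all $j$.

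Let $w_j$ and $w$ be the minimum norm optimal solutions of the $j$th truncation and of $(\mathcal L)$, and put $w_0=0$.

**Theorem 3.1** *Under these assumptions, $w_j\to w$, and for all $l\ge0$ and $n\ge1$,*

$$\sum_{j=l+1}^{l+n}\|w_j-w_{j-1}\|^2\le\frac{\|Q\|}{\gamma}\,(\tau\kappa_n+\csc\theta)^2\,\|w-w_l\|^2.$$

*The sequences $(\|w_j-w_{j-1}\|)$ which arise from such programs are exactly the non-negative elements of $\mathcal T^\times$.*

**Proof** Scale $Q$ so that $\gamma=1$. Let $F_j=\{x\in H:E_jCx=E_jb\}$, so that $N_j=M_j\oplus H_j^\perp$ and $\cap_jF_j$ is the feasible region of $(\mathcal L)$. The projection $D_j$ commutes with $Q$, hence with $P$. Therefore $c(K,N_j)=c(K_j,M_j)$ by Theorem 2.12 of [19].

Give $H$ the Hilbert norm

$$\|\eta\oplus\xi\|_Q^2=\|\eta\|^2+\langle\xi,Q\xi\rangle.$$

Then $\|x\|^2\le\|x\|_Q^2\le\|Q\|\,\|x\|^2$, and the objective is $\|Px\|_Q^2$. Orthogonal complements of subspaces of $K$ are unchanged. By (2), we still have a $\theta$-system in the new norm.

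Since $Px$ is constant on $F_j^*$, both norms select the same element of $F_j^*$, and likewise of $F^*$. The projection $D_j$ is orthogonal for both norms, maps $F_j$ into itself and does not increase the objective. So the selected element of $F_j^*$ lies in $H_j$, and equals $w_j$. Lemma 2.2 and Corollary 2.9 now give the convergence and the estimate. By Lemma 2.4, the step lengths lie in $\mathcal T^\times$.

Conversely, each system of Example 2.5 comes from such a program. Let $A$ be the strong limit of the $A_j$, and take

$$Q=P,\qquad G=K\oplus AK^\perp,\qquad C(\eta'\oplus\xi')=(\eta'-X\xi')\oplus A\xi',\qquad b=Cz.$$

Let $G_j=B_jK\oplus A_jK^\perp$. Let $H_j$ be spanned by $G_j$, the functions $g_1,\ldots,g_j$, and the first $j$ members of an orthonormal basis of $L^2(0,1)$. Then $H_j$ is invariant under $P$, and $\ker E_jC=N_j\supseteq H_j^\perp$. The three assumptions hold, and the construction in Theorem 2.6 finishes the proof. QED

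In regulator and tracker problems with states in $\mathbb R^m$, the later constraints depend on the earlier variables only through the current state. Then $(I-E_j)CD_j$ has rank at most $m$. We close by showing that such a bound removes the logarithm.

We need an inequality of Hardy type. In the time-invariant case, it is the familiar bound by twice the sum of the Hankel singular values [11]. For related inequalities with matrix weights, see [12]. We use it only as a tool, and include a proof.

**Lemma 3.2** *Let $Z:K^\perp\to K$ be bounded and $\nu>0$. Suppose that, for $j\le n$, the operators $\Gamma_j=B_jZ(I-A_j)$ have finite rank and trace norm at most $\nu$. Then*

$$\sum_{j=1}^n\|\Delta B_j\Gamma_j\xi\|^2\le4\nu^2\|\xi\|^2,\qquad\forall\xi\in K^\perp.$$

**Proof** Let $S$ and $S'$ be positive operators of finite rank with $S'^2\le S^2$ and $\operatorname{tr}S\le\nu$. We claim that

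$$S^2-S'^2\le2\nu(S-S').\tag{9}$$

Indeed, $D=S-S'\ge0$ by operator monotonicity of the square root, and $S^2-S'^2=SD+DS'$. Put $D_\varepsilon=D+\varepsilon I$. The positive operator $D_\varepsilon^{-1/2}(S^2-S'^2)D_\varepsilon^{-1/2}$ has trace $\operatorname{tr}((S+S')DD_\varepsilon^{-1})\le2\nu$. Hence $S^2-S'^2\le2\nu D_\varepsilon$, and (9) follows.

Let $\Gamma_j'=B_{j-1}Z(I-A_j)$, $R_j=\Delta B_j\Gamma_j$ and $V_j=B_{j-1}Z\Delta A_j$. Then $\Gamma_j=\Gamma_j'+R_j$ and $\Gamma_{j-1}=\Gamma_j'+V_j$, while $R_j^*\Gamma_j'=0$ and $\Gamma_j'V_j^*=0$. Writing $|T|=(T^*T)^{1/2}$, we obtain from (9)

$$R_j^*R_j\le2\nu\big(|\Gamma_j|-|\Gamma_j'|\big),\qquad V_jV_j^*\le2\nu\big(|\Gamma_{j-1}^*|-|\Gamma_j'^*|\big).\tag{10}$$

Put $\alpha_j=\langle|\Gamma_j|\xi,\xi\rangle$ and $\alpha_j'=\langle|\Gamma_j'|\xi,\xi\rangle$. Let $\Gamma_{j-1}=U|\Gamma_{j-1}|$ be the polar decomposition, and let $v=U\xi$. Then $\alpha_{j-1}=\langle\Gamma_{j-1}\xi,v\rangle=\langle|\Gamma_{j-1}^*|v,v\rangle$. The mixed Schwarz inequality and the second part of (10) give

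$$\alpha_{j-1}\le\big(\alpha_j'\langle|\Gamma_j'^*|v,v\rangle\big)^{1/2}+\|\Delta A_j\xi\|\,\|V_j^*v\|\le\big(\alpha_j'+2\nu\|\Delta A_j\xi\|^2\big)^{1/2}\alpha_{j-1}^{1/2}.$$

Thus $\alpha_{j-1}\le\alpha_j'+2\nu\|\Delta A_j\xi\|^2$. By the first part of (10),

$$\|R_j\xi\|^2\le2\nu(\alpha_j-\alpha_{j-1})+4\nu^2\|\Delta A_j\xi\|^2.$$

Sum over $j$, using $\alpha_0=0$ and $\alpha_n\le\nu\|(I-A_n)\xi\|^2$. QED

**Corollary 3.3** *In addition to the assumptions of Theorem 3.1, suppose that $(I-E_j)CD_j$ has rank at most $m$ for all $j$, where $m\ge1$. Then, for all $l\ge0$,*

$$\sum_{j>l}\|w_j-w_{j-1}\|^2\le\frac{\|Q\|}{\gamma}\,(2m\tau+\csc\theta)^2\,\|w-w_l\|^2.$$

**Proof** Take $\gamma=1$ and work in the norm $\|\cdot\|_Q$. Fix $n>l$ and let $Z=XA_n$, so that $\Gamma_j=B_jX(A_n-A_j)$ for $j\le n$. We claim that $\Gamma_j$ has rank at most $m$.

For $\xi$ in the range of $A_n-A_j$, put $x=B_nX\xi\oplus\xi$. Then $x\in N_j$ and $W_nx=x$. Suppose that $(I-E_j)CD_jx=0$, which imposes at most $m$ linear conditions on $\xi$. Since also $E_jCD_jx=E_jCx=0$, we have $D_jx\in N_n$. Thus $(I-D_j)x$ belongs to $x+N_n$, and neither its objective value nor its norm exceeds that of $x$. By uniqueness of the minimum norm optimal solution, $D_jx=0$. It follows that

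$$B_nX\xi\in K\cap H_j^\perp\subseteq K\cap N_j=\ker B_j,$$

so that $\Gamma_j\xi=0$. This proves the claim.

Lemma 3.2 therefore applies with $\nu=m\tau$. Use it in (6), with $z=w_n-w_l$, whose component in $K^\perp$ lies in the range of $A_n$. We get

$$\sum_{j=l+1}^n\|w_j-w_{j-1}\|_Q^2\le(2m\tau+\csc\theta)^2\|w_n-w_l\|_Q^2.$$

Let $n\to\infty$ and return to the original norm. QED
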